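# Minimax estimation and testing of degree-identifiable exchangeable graph models at every sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

An exchangeable graph model (ExGM) whose degree distribution has no atoms is described by a unique *canonical graphon*. Yang, Han and Airoldi (2014) showed that this function can be estimated consistently in $L^2$ when it is continuous and the network is dense. We strengthen their theorem in two ways. First, we find the minimax risk, up to constant factors, for every Hölder smoothness $\alpha\ge1$, every number of nodes $N$ and every sparsity level. Second, we show that all measurable canonical graphons can be estimated consistently if and only if the average degree is at least $N^{-o(1)}$, so that the average degree may tend to zero. The optimal estimator is a 3-step procedure that deconvolves the observed degrees instead of sorting them. The same sparsity threshold governs goodness-of-fit testing.

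## 1 INTRODUCTION

Exchangeable graph models describe a network by a function of two latent variables, the graphon. Much of their statistical theory concerns the matrix of edge probabilities, or the graphon up to a relabelling of the latent space (Gao, Lu and Zhou, 2015; Klopp, Tsybakov and Verzelen, 2017). When the expected degree determines the latent variable, one can ask for more: an estimate of the graphon as a specific function, with the latent space ordered by degree (Bickel and Chen, 2009).

Yang, Han and Airoldi (2014) gave a consistent estimator of this canonical graphon, for continuous graphons and dense networks. Chan and Airoldi (2014) obtained mean square error $O(\log N/N)$ for dense networks under Lipschitz conditions. Borgs, Chayes, Cohn and Ganguly (2021) removed continuity and allowed any diverging average degree, with the error measured up to relabelling.

All three methods locate each node by sorting the observed degrees. If the average degree is of order $\lambda$, a node cannot in general be located to better than $\lambda^{-1/2}$. We show that this does not limit the estimation of the graphon, and we find the true limit.

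**Contributions.** First, we determine the minimax mean square error over $\alpha$-Hölder canonical graphons, $\alpha\ge1$, whose degree function has slope bounded below. It is of order $\min(1,\kappa^{-2\alpha})$, where $\kappa=\kappa(N,\lambda)$ is the unique positive solution of

$$\kappa^{2\alpha}\,(1+\kappa/\lambda)^{\kappa}=N. \tag{1}$$

For dense networks this is $1/N$, which removes the logarithm from the bound of Chan and Airoldi. The rate $1/N$ persists down to $\lambda=N^{1/\alpha}$. At bounded degree the rate is $(\log\log N/\log N)^{2\alpha}$.

Second, with no smoothness or slope condition, we show that consistent estimation is possible exactly when $N^{\delta}\lambda\to\infty$ for every $\delta>0$.

Third, we show that below this threshold there are two polynomial canonical graphons that no test can tell apart.

**Outline.** Section 2 defines the model and the estimand, and Section 3 the estimators. Section 4 states the main results. Section 5 treats testing, and Section 6 compares the results with earlier work. The appendices contain the proofs of the theorems.

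## 2 IDENTIFIABILITY OF SPARSE ExGM

### 2.1 Basic setup

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Fix a known sparsity level $\rho\in(0,1]$ and put $\lambda\triangleq N\rho$. The latent variables $U_1,\dots,U_N$ are independent and uniform on $[0,1]$. Given these, the entries of the symmetric adjacency matrix $A$ are independent for $i<j$, with

$$A_{ij}\sim\mathrm{Ber}\big(\rho\,W(U_i,U_j)\big).$$

Only $A$ is observed, and $\mathbb P_W$ denotes its law. Yang et al. (2014) consider $\rho=1$. We use their loss,

$$\|\hat W-W\|^2\triangleq\int_0^1\!\!\int_0^1\big(\hat W(u,v)-W(u,v)\big)^2\,du\,dv,$$

which involves no relabelling.

### 2.2 Identifiability and smoothness

Let $g(u)\triangleq\int_0^1W(u,v)\,dv$ and $X_i\triangleq g(U_i)$, and let $F$ be the distribution function of $X_i$.

**Definition 1 (Canonical graphons)** *$\mathcal W$ is the set of graphons for which $g$ is strictly increasing.*

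An ExGM with continuous $F$ has a representative in $\mathcal W$, unique almost everywhere. This covers the degree-identifiable models of Yang et al. (2014), for which $F$ is absolutely continuous. For $W\in\mathcal W$, the function $F$ is continuous and $F(g(u))=u$.

**Definition 2 (Smooth canonical graphons)** *Let $\alpha\ge1$ and $r\triangleq\lceil\alpha\rceil-1$. A graphon belongs to $\mathcal W(\alpha,L)$ if its partial derivatives of order at most $r$ are bounded by $L$, those of order $r$ are $(\alpha-r)$-Hölder with constant $L$, and $g(u)-g(v)\ge(u-v)/L$ for $u\ge v$.*

For such a graphon, $X_i$ has a density between $1/L$ and $L$ on the unknown interval $I\triangleq[g(0),g(1)]$. By the inverse function theorem and the chain rule, $F$ is $\alpha$-Hölder on $I$ and

$$\omega(x,y)\triangleq W(F(x),F(y))$$

is $\alpha$-Hölder on $I^2$, both with a constant $\Lambda=\Lambda(\alpha,L)\ge L$ in place of $L$. Note that $W(u,v)=\omega(g(u),g(v))$.

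Throughout, $L\ge12$, and $c,C$ denote positive constants that depend only on $\alpha$ and $L$. We write $[t]$ for the point of $[0,1]$ nearest to $t$, and $(t)_j$ for the falling factorial.

## 3 THREE-STEP ESTIMATION OF THE CANONICAL GRAPHON

We estimate the quantiles $g(u)$ and $g(v)$, and then the regression function $\omega$ at that point. No individual $X_i$ needs to be estimated accurately, because every polynomial in $X_i$ of moderate degree has an unbiased estimate.

Let $m\triangleq\lfloor N/8\rfloor$. Fix eight disjoint sets of $m$ nodes, arranged in four pairs $(S,T)$. For $i\in S$, let $D_i\triangleq\sum_{w\in T}A_{iw}$. For a polynomial $\varphi(x)=\sum_jc_jx^j$ of degree at most $m$, define

$$\varphi\langle i\rangle\triangleq\sum_jc_j\frac{(D_i)_j}{(m)_j\,\rho^j}.$$

Given $U_i$, the variable $D_i$ is binomial with parameters $m$ and $\rho X_i$. Hence $\varphi\langle i\rangle$ has conditional mean $\varphi(X_i)$.

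The procedure uses constants $H_0,H,\gamma,k_0,C_*$, with $k_0\ge3$ odd. They depend only on $(\alpha,L)$ and are fixed in that order in Appendix A. If $\gamma\kappa<k_0$, set $\tilde W\triangleq0$. Otherwise let $k$ be the largest odd integer not exceeding $\gamma\kappa$. Then

$$K(t)\triangleq\frac{\sin(k\arcsin t)}{kt}$$

is a polynomial of degree $k-1$, since its numerator is a Chebyshev polynomial up to sign. Put $s\triangleq2r+2$. For a centre $x_0\in[0,1]$, write $z\triangleq k(x-x_0)$ and define, for $0\le a\le2r$,

$$\varphi_a(x)\triangleq k\,z^aK\Big(\frac{x-x_0}{4}\Big)^{2s},\qquad \Phi_a(x)\triangleq\int_x^1\varphi_a(y)\,dy,\qquad \hat\mu_a\triangleq\frac1m\sum_{i\in S}\Phi_a\langle i\rangle .$$

These polynomials have degree at most $2sk$. The mean of $\hat\mu_a$ is $\mu_a\triangleq\int_0^1\varphi_aF$.

**Step 1: Coarse quantiles.** Using the first pair, compute $\hat F(x_0)\triangleq\hat\mu_0/\int_0^1\varphi_0$ at each centre $x_0\in\{0,1/k,\dots,1\}$. If $u\le1/2$, let $\tilde x$ be the largest grid point with $\hat F\le u+H_0/k$. If $u>1/2$, let it be the smallest with $\hat F\ge u-H_0/k$. Set $\tilde x=0$ if there is no such point.

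**Step 2: Refined quantiles.** If $\alpha=1$, set $\hat x\triangleq\tilde x$. Otherwise compute $\hat\mu=(\hat\mu_0,\dots,\hat\mu_r)$ from the second pair, with centre $\tilde x$. Consider the candidates

$$p(x)=u+\sum_{j=1}^r\beta_j(x-\zeta)^j,\qquad \zeta\in[0,1],\quad|\zeta-\tilde x|\le H/k,\quad\beta_1\ge1/L,\quad|\beta_j|\le\Lambda,$$

and put $\mu_a(p)\triangleq\int_0^1\varphi_a(x)[p(x)]\,dx$. By a grid search, find a candidate $\hat p$ that minimizes $|\mu(p)-\hat\mu|$ to within $k^{-\alpha}$. Let $\hat x$ be its parameter $\zeta$. The clipping of $p$ accounts for the unknown endpoints of $I$.

Steps 1 and 2 applied to $v$ give $\hat y$.

**Step 3: Local regression.** Use the third pair $(S,T)$ with centre $\hat x$, and the fourth pair $(S',T')$ with centre $\hat y$. Primes mark objects built from the fourth pair. For $0\le a,b\le r$, let

$$\hat B_{ab}\triangleq\frac1m\sum_{i\in S}\varphi_{a+b}\langle i\rangle,\qquad \hat M_{ab}\triangleq\frac1{m^2\rho}\sum_{i\in S,\,j\in S'}A_{ij}\,\varphi_a\langle i\rangle\,\varphi'_b\langle j\rangle .$$

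Set $\tilde W(u,v)\triangleq\big[(\hat B^{-1}\hat M\hat B'^{-1})_{00}\big]$, or $0$ if either matrix is singular.

These steps succeed with constant probability. To control the expected loss we combine medians of independent copies, as in Devroye, Lerasle, Lugosi and Oliveira (2016). For $q=1,\dots,N$, run the procedure on $q$ disjoint induced subgraphs of $\lfloor N/q\rfloor$ nodes each. Let $\mathcal I_q$ be the closed interval of half-width $C_*(2q/\kappa)^\alpha$ about a median of the $q$ results. The final estimate $\hat W(u,v)$ is the midpoint of $[0,1]\cap\mathcal I_q\cap\dots\cap\mathcal I_N$, for the least $q$ that makes this set nonempty.

**Remark 1** *The search in Step 2 has fixed dimension $r+1$, and a mesh of order $k^{-\alpha}$ suffices. So $\hat W(u,v)$ can be evaluated with a number of arithmetic operations polynomial in $N$.*

### 3.1 A version without smoothness

A simpler estimator serves for arbitrary $W\in\mathcal W$. Let $k\le m$ now be any positive integer, and let $\psi_a(x)\triangleq\binom kax^a(1-x)^{k-a}$ for $0\le a\le k$. Let $\hat\pi$ be the Euclidean projection of $\big(m^{-1}\sum_{i\in S}\psi_a\langle i\rangle\big)_a$ on the probability simplex, and put

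$$\hat Q_{ab}\triangleq\frac1{m^2\rho}\sum_{i\in S,\,j\in S'}A_{ij}\,\psi_a\langle i\rangle\,\psi_b\langle j\rangle .$$

Cut $[0,1]$ into consecutive intervals $\hat J_0,\dots,\hat J_k$ of lengths $\hat\pi_0,\dots,\hat\pi_k$. Let $\hat W_k$ equal $[\hat Q_{ab}/(\hat\pi_a\hat\pi_b)]$ on each rectangle $\hat J_a\times\hat J_b$ of positive area.

## 4 CONSISTENCY AND OPTIMAL RATES

Our main results are the next two theorems.

**Theorem 1 (Minimax rate)** *Let $\alpha\ge1$ and $L\ge12$. For all $N\ge3$ and $\rho\in(0,1]$, with $\kappa$ given by (1),*

$$c\min(1,\kappa^{-2\alpha})\le\inf_{\hat W}\ \sup_{W\in\mathcal W(\alpha,L)}\mathbb E\|\hat W-W\|^2\le C\min(1,\kappa^{-2\alpha}).$$

*The estimator $\hat W$ of Section 3 attains the upper bound, and does so at every point $(u,v)$. Explicitly, the minimax risk is of order*

$$\begin{cases}1/N,& N^{1/\alpha}\le\lambda\le N,\\[3pt] \big(\lambda\log(eN/\lambda^{\alpha})\big)^{-\alpha},&\log N\le\lambda\le N^{1/\alpha},\\[3pt] \Big(\dfrac{\log(e\lambda^{-1}\log N)}{\log N}\Big)^{2\alpha},&1/N\le\lambda\le\log N.\end{cases}\tag{2}$$

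**Theorem 2 (Consistency threshold)** *Let $\lambda_N=N\rho_N$. Suppose that*

$$N^{\delta}\lambda_N\to\infty\quad\text{for every }\delta>0.\tag{3}$$

*Then there is a sequence $k_N$, depending only on $(\rho_N)$, such that $\mathbb E\|\hat W_{k_N}-W\|^2\to0$ for every $W\in\mathcal W$.*

*If (3) fails, there are two distinct polynomial graphons in $\mathcal W$ whose laws have total variation distance tending to zero along a subsequence. No estimator is consistent for both.*

The proofs rest on two further results. The first bounds the error of the 3-step procedure.

**Theorem 3 (Pointwise accuracy)** *For all $N\ge1$, $\rho\in(0,1]$, $W\in\mathcal W(\alpha,L)$ and $u,v\in[0,1]$,*

$$\mathbb P\big(|\tilde W(u,v)-W(u,v)|>C_*\kappa^{-\alpha}\big)\le1/4 .$$

The second shows that oscillating perturbations are hard to detect. For a symmetric measurable function $\Delta$, put

$$W_\Delta(u,v)\triangleq\frac13+\frac{u+v}6+\frac{\Delta(u,v)}3 .$$

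**Theorem 4 (Hidden perturbations)** *Let $|\Delta|\le\varepsilon\le1/2$ and $\lambda\varepsilon^2\le1/64$. Suppose that every $\Delta(u,\cdot)$ is orthogonal in $L^2[0,1]$ to all polynomials of degree less than $n$, where $n\ge1$. Then*

$$1+\chi^2(\mathbb P_{W_\Delta}\,\|\,\mathbb P_{W_0})\le(1-2048\lambda^2\varepsilon^4)^{-1/2}\exp\big\{18N\lambda\varepsilon^2(1+n/\lambda)^{-n/4}\big\}.$$

**Remark 2** *If (3) holds and $\lambda=o(N)$, the rate (2) is $o(1/(1+\lambda))$. No estimator of the entries $W(U_i,U_j)$ is that accurate, even when $W=W_0$ is known. Indeed, fix all latent variables except $U_i$, and move $U_i$ from $u\le1/2$ to $u+t$, with $t=\frac12(1+\lambda)^{-1/2}$. The Kullback–Leibler divergence between the two laws of $A$ is at most $\lambda t^2/4\le1/16$, while $W_0(U_i,U_j)$ moves by $t/6$. The two-point bound, integrated over $u$, gives mean square error at least $c/(1+\lambda)$. So in sparse networks the canonical graphon is strictly easier to estimate than the probability matrix.*

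## 5 HYPOTHESIS TESTING

Yang et al. (2014) propose to test $H_0:W=W_Q$ by the $L^2$ distance between an estimate and $W_Q$, calibrated by simulation. Theorem 2 identifies the sparsity levels at which this can work.

**Corollary 1** *Let $W_Q\in\mathcal W$ and $a\in(0,1)$. Reject $H_0$ when $\|\hat W_{k_N}-W_Q\|$ exceeds the $(1-a)$-quantile of its null distribution. Under (3), this test has level $a$, and its power tends to one at every $W\in\mathcal W$ with $\|W-W_Q\|>0$. If (3) fails, there are a polynomial null and a polynomial alternative in $\mathcal W$ for which the power of every level-$a$ test has lower limit at most $a$.*

*Proof.* Under (3), the statistic converges in probability to $\|W-W_Q\|$. In particular its null quantile tends to zero, which gives the first claim. For the second, power minus size is at most the total variation distance. ∎

## 6 DISCUSSION

The closest results are those based on degree sorting. The theorem of Yang et al. (2014) assumes $\rho=1$ and continuity, and gives no rate. The bound $O(\log N/N)$ of Chan and Airoldi (2014) concerns $\rho=1$ and the class $\mathcal W(1,L)$, with a further sparsity condition on the gradient. Sogan and Rebafka (2026) prove consistency of joint sorting for several dense networks under Lipschitz conditions.

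Borgs et al. (2021) prove consistency of sorting in $L^1$, up to relabelling, when $\lambda\to\infty$. They need no continuity, and they also allow unbounded graphons, which we do not treat. What Theorem 2 adds to their result is the exact threshold (3), for a loss without relabelling.

Some results are known at bounded degree. Bickel, Chen and Levina (2011) introduced estimation from subgraph counts and applied it to blockmodels in that regime. Our statistics are linear combinations of counts of stars and double stars, so they are an instance of that method. Abbe, Li and Sly (2023) use weighted star counts and polynomial approximation to estimate the part of a graphon above the Kesten–Stigum threshold. They assume that $g$ is constant, so their class is disjoint from ours.

Several of our tools come from elsewhere. Unbiased estimation of polynomials and moment matching are standard for binomial and Poisson mixtures. The resolutions $\log N/\log\log N$ and $\sqrt{\lambda\log N}$ appear there for a univariate mixing distribution and independent observations (Hengartner, 1997; Vinayak, Kong, Valiant and Kakade, 2019). Step 3 adapts the errors-in-variables local polynomial estimator of Delaigle, Fan and Carroll (2009). Second moment calculations like the one in Theorem 4 are familiar from blockmodels (Mossel, Neeman and Sly, 2015).

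The network setting requires two additions. The upper bound must handle dependent degrees and a design whose support is unknown. The lower bound must control all the information in the graph, which we do by splitting each edge among three sources.

### 6.1 Concluding remarks

A single equation, (1), describes the difficulty of estimating a smooth canonical graphon, from dense networks down to networks in which most nodes are isolated. We have not determined the rate for $\alpha<1$, where Theorem 2 gives only consistency. Our rate-optimal procedure uses $\rho$, $\alpha$ and $L$, and its constants have not been optimized. Adaptation and practical tuning remain open.

## APPENDIX A: UPPER BOUNDS

### A.1 Three lemmas

Fix a pair $(S,T)$ and let $\mathcal S\triangleq\sigma(U_i:i\in S)$.

**Lemma 1** *There are random variables $\xi_{il}$, with $\xi_{i0}=1$, such that every polynomial $\varphi$ of degree at most $m$ satisfies*

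$$\varphi\langle i\rangle=\sum_l\varphi^{(l)}(X_i)\,\xi_{il}.$$

*For all $i,i'\in S$ and $l\ne l'$, $\mathbb E(\xi_{il}\xi_{i'l'}|\mathcal S)=0$. Moreover,*

$$\mathbb E(\xi_{il}^2|\mathcal S)\le\frac1{l!}\Big(\frac e{m\rho}\Big)^l,\qquad|\mathbb E(\xi_{il}\xi_{i'l}|\mathcal S)|\le\frac1{l!}\Big(\frac em\Big)^l\quad(i\ne i').$$

*Proof.* Put $Y_{iw}\triangleq A_{iw}/\rho-X_i$ and

$$\xi_{il}\triangleq\frac1{(m)_l}\sum_{E\subseteq T,\,|E|=l}\ \prod_{w\in E}Y_{iw}.$$

The ratio $(D_i)_j/((m)_j\rho^j)$ is the average of $\prod_{w\in E}(X_i+Y_{iw})$ over the $j$-subsets $E$ of $T$. Expanding the products gives $\sum_l(j)_lX_i^{j-l}\xi_{il}$, which proves the identity.

Given $\mathcal S$, the vectors $(Y_{iw})_{i\in S}$, $w\in T$, are i.i.d. and centred. Their covariances satisfy $\sigma_{ii}\le1/\rho$ and, for $i\neq i'$,

$$\sigma_{ii'}=\int_0^1W(U_i,t)W(U_{i'},t)\,dt-X_iX_{i'}\in[-1,1].$$

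Products over different subsets are therefore orthogonal, and $\mathbb E(\xi_{il}\xi_{i'l}|\mathcal S)=\sigma_{ii'}^l/(l!\,(m)_l)$. Finally, $(m)_l\ge(m/e)^l$. ∎

**Lemma 2** *(i) There is a constant $C_0\ge1$ such that, for $x,x_0\in[0,1]$, $a\le2r$ and $l\ge0$,*

$$(1+|z|)^\alpha|\varphi_a^{(l)}(x)|\le\eta_l(x)\triangleq(C_0k)^{l+1}(1+|z|)^{-2}.$$

*(ii) For each $R\ge1$ there is $c_R>0$ such that, for all large $k$, every interval $J\subseteq\{x:|z|\le R\}$ of length $1/k$, and every $q\in\mathbb R^{r+1}$,*

$$\int_J\varphi_0(x)\Big(\sum_aq_az^a\Big)^2dx\ge c_R|q|^2.$$

*Proof.* For complex $|t|\le1/2$ we have $|\arcsin t|\le2|t|$ and $|\operatorname{Im}\arcsin t|\le2|\operatorname{Im}t|$. Since $|\sin w|\le\min(1,|w|)e^{|\operatorname{Im}w|}$, it follows that

$$|K(t)|\le3e^{2k|\operatorname{Im}t|}/(1+k|t|).$$

Derivatives of order $l>2sk$ vanish. For $l\le2sk$ and complex $w$ with $|w-x|\le l/(2sk)$, we have $|w-x_0|\le2$ and $1+k|w-x_0|\ge(1+|z|)/(1+l)$. Hence $|\varphi_a(w)|\le Cke^{Cl}(1+|z|)^{a-2s}$. Cauchy's estimate multiplies this bound by at most $l!\,(2sk/l)^l\le(2sk)^l$. As $a+\alpha-2s\le-2$, (i) follows.

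For (ii), change variables to $z$. The functions $K(z/(4k))$ converge locally uniformly to $\sin(z/4)/(z/4)$. The limiting quadratic form in $q$ is positive definite on each unit interval, and it is continuous in the position of the interval. Compactness gives the claim. ∎

Let $C_1\triangleq16eC_0^2$ and define

$$V\triangleq\sum_{l=0}^{2sk}\frac{(C_1k^2/\lambda)^l}{l!}\ \ge\ \max(1,k^2/\lambda).$$

Since $k^l/l!\le e^l\binom{2sk}l$, Bernoulli's inequality gives

$$V\le(1+eC_1k/\lambda)^{2sk}\le(1+k/\lambda)^{C_2k}$$

for a constant $C_2$. We always take $\gamma\le\min(1/4,1/(3C_2))$. Then $V^3\le(1+\kappa/\lambda)^\kappa=N\kappa^{-2\alpha}$. When $\gamma\kappa\ge k_0$ we have $N\ge\kappa^2\ge8$, so $m\ge N/16$ and

$$V^3/m\le16\gamma^2k^{-2\alpha}\le k^{-2\alpha}.\tag{4}$$

In particular $k^2\le m$. Taking $k_0\ge2s$ ensures that all our polynomials have degree at most $m$.

**Lemma 3** *Let*

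$$\Gamma\triangleq\frac1{m^2}\sum_{l=0}^{2sk}\sum_{i,i'\in S}\eta_l(X_i)\,\eta_l(X_{i'})\,\big|\mathbb E(\xi_{il}\xi_{i'l}|\mathcal S)\big|.$$

*Then $\mathbb E\Gamma\le C$ and $\mathbb E\,\varphi_a\langle i\rangle^2\le CkV$. If $|f_l|\le\eta_l$ for $l\le2sk$, then $m^{-1}\sum_{i\in S}\sum_lf_l(X_i)\xi_{il}$ has mean $\mathbb Ef_0(X_1)$ and variance at most $Ck^2V/m$. Finally, $\operatorname{Var}\hat\mu_a\le Ck^{-2\alpha}$.*

*Proof.* The density of $X_i$ is at most $L$, so $\mathbb E\eta_l(X_i)\le C(C_0k)^l$ and $\mathbb E\eta_l(X_i)^2\le Ck(C_0k)^{2l}$. Lemma 1 and $m\rho\ge\lambda/16$ now give the bound on $\mathbb E\,\varphi_a\langle i\rangle^2$. They also bound the contributions to $\mathbb E\Gamma$:

- the terms with $i=i'$ contribute at most $CkV/m$;
- those with $i\ne i'$ and $l\ge1$ contribute at most $C(\exp(eC_0^2k^2/m)-1)\le Ck^2/m$;
- those with $i\ne i'$ and $l=0$ contribute at most $C$.

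By (4), $\mathbb E\Gamma\le C$. In the variance, different orders $l$ are uncorrelated, and the third group is absent because the $X_i$ are independent. This gives the bound $Ck^2V/m$.

For $\hat\mu_a$, the part of order $0$ has variance at most $C/m$, since $|\Phi_a|\le C$. For $l\ge1$ we have $|k\Phi_a^{(l)}|\le\eta_l$, so the remaining part has variance at most $CV/m$. Apply (4). ∎

### A.2 Proof of Theorem 3

If $\gamma\kappa<k_0$, the claim holds for any $C_*\ge(k_0/\gamma)^\alpha$. Otherwise $k\ge k_0$, and we take $k_0$ as large as needed. The steps use disjoint sets of nodes, so in each step we condition on the earlier ones and treat the centres as fixed. In Steps 1 and 2 we assume $u\le1/2$; the other case is its mirror image.

*Step 1.* By Lemma 2, $\int_0^1\varphi_0\ge c$ and $\int_0^1\varphi_0(x)|x-x_0|\,dx\le C/k$. As $F$ is $L$-Lipschitz on $\mathbb R$, Lemma 3 gives

$$\mathbb E(\hat F(x_0)-F(x_0))^2\le C/k^2.$$

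The grid point $\lfloor kg(u)\rfloor/k$ has $F\le u$. It therefore satisfies $\hat F\le u+H_0/k$ with probability at least $1-C/H_0^2$.

A grid point $x$ with $t\triangleq k(x-g(u))>H$ has $F(x)-u\ge\min(1/2,t/(Lk))=t/(Lk)$. If $H\ge2LH_0$, it satisfies $\hat F(x)\le u+H_0/k$ with probability at most $C/t^2$. These probabilities sum to at most $C/H$. Choose $H_0$ and then $H$ large. With probability at least $0.98$,

$$|\tilde x-g(u)|\le H/k.\tag{5}$$

*Step 2.* Let $\alpha>1$ and assume (5). The Taylor polynomial $p^*$ of $F|_I$ of degree $r$ at $\zeta^*\triangleq g(u)$ is then a candidate. There is a constant $\delta>0$ such that every candidate has derivative between $1/(2L)$ and $2\Lambda$ within distance $\delta$ of its own $\zeta$. We claim that

$$\big|F(x)-[p^*(x)]\big|\le C|x-\zeta^*|^\alpha\qquad(0\le x\le1).$$

This is Taylor's theorem on $I$, and it is trivial when $|x-\zeta^*|\ge\delta$. If $\zeta^*-\delta<x<g(0)$, then $F(x)=0$ and

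$$0\le[p^*(x)]\le[p^*(g(0))]\le C|g(0)-\zeta^*|^\alpha\le C|x-\zeta^*|^\alpha.$$

The case $x>g(1)$ is the same.

By Lemma 2(i), $|\mu(p^*)-\mu|\le Ck^{-\alpha}$. By Lemma 3, $|\hat\mu-\mu|\le Ck^{-\alpha}$ with probability at least $0.98$. On this event, $|\mu(\hat p)-\mu(p^*)|\le Ck^{-\alpha}$.

Let $J\triangleq[\tilde x+H/k,\ \tilde x+(H+1)/k]$. For large $k$, $J\subseteq I$ because $g(1)-g(u)\ge1/(2L)$. Every candidate satisfies $u\le p\le u+C/k\le1$ on $J$, so none is clipped there. Write $\hat p-p^*=\sum_aq_az^a$. Since clipping is monotone and $\varphi_0\ge0$,

$$q\cdot\big(\mu(\hat p)-\mu(p^*)\big)=\int_0^1\varphi_0\,(\hat p-p^*)\big([\hat p]-[p^*]\big)\ge\int_J\varphi_0\,(\hat p-p^*)^2\ge c|q|^2 .$$

Hence $|q|\le Ck^{-\alpha}$. As $\hat p(\hat x)=u=p^*(\zeta^*)$ and $|\hat x-\zeta^*|\le2H/k<\delta$,

$$\frac{|\hat x-\zeta^*|}{2L}\le|p^*(\hat x)-p^*(\zeta^*)|=|p^*(\hat x)-\hat p(\hat x)|\le C|q|.$$

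So for every $\alpha\ge1$, with probability at least $0.92$,

$$\max\big(|\hat x-g(u)|,\,|\hat y-g(v)|\big)\le\min\big(2H/k,\,Ck^{-\alpha}\big).\tag{6}$$

*Step 3.* Assume (6), and let $B\triangleq\mathbb E\hat B$. Its entries are bounded by $C$. Apply Lemma 2(ii) to an interval inside $I$ with endpoint $g(u)$. Since the density of $X_i$ is at least $1/L$ on $I$, the least eigenvalue of $B$ is at least $c$.

By Lemma 3 and (4), the entries of $\hat B$ have variance at most $Ck^2V/m\le C\gamma^2$. None of the constants so far depends on $\gamma$. We now fix $\gamma$ so small that $\|\hat B^{-1}\|\le C$ and $\|\hat B'^{-1}\|\le C$ with probability at least $0.96$.

Let $\Pi$ be the Taylor polynomial of $\omega$ of degree $r$ at $(g(u),g(v))$. Write $\Pi(x,y)=\sum_{a,b\le r}\Theta_{ab}z^az'^b$, with $z=k(x-\hat x)$ and $z'=k(y-\hat y)$. By (6),

$$|\Theta_{ab}|\le Ck^{-a-b},\qquad|\Theta_{00}-W(u,v)|\le Ck^{-\alpha},\tag{7}$$

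and $|\omega-\Pi|\le Ck^{-\alpha}(1+|z|)^\alpha(1+|z'|)^\alpha$ on $I^2$. Substitute

$$A_{ij}/\rho=\big(A_{ij}/\rho-W(U_i,U_j)\big)+(\omega-\Pi)(X_i,X_j)+\Pi(X_i,X_j)$$

in the definition of $\hat M$, and call the resulting matrices $M_1,M_2,M_3$.

For $M_1$, condition on all latent variables and on the edges between $S$ and $T$ and between $S'$ and $T'$. The variables $A_{ij}/\rho-W(U_i,U_j)$ are then independent and centred, with variance at most $1/\rho$. Lemma 3 and (4) give

$$\mathbb E(M_1)_{ab}^2\le\frac{Ck^2V^2}{m^2\rho}\le\frac{CV^3}m\le Ck^{-2\alpha}.$$

For $M_2$, expand $\varphi_a\langle i\rangle$ and $\varphi'_b\langle j\rangle$ by Lemma 1. Given the latent variables of $S\cup S'$, the families $\xi$ and $\xi'$ are independent. By orthogonality and Lemma 2(i), the conditional second moment of $(M_2)_{ab}$ is at most $Ck^{-2\alpha}\Gamma\Gamma'$. Since $\Gamma$ and $\Gamma'$ are independent, $\mathbb E(M_2)_{ab}^2\le Ck^{-2\alpha}$.

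Finally, $M_3=\tilde B\Theta\tilde B'^{\top}$, where

$$\tilde B_{ab}\triangleq\frac1m\sum_{i\in S}\varphi_a\langle i\rangle\,\big(k(X_i-\hat x)\big)^b.$$

Lemma 3 with $f_l=z^b\varphi_a^{(l)}$ shows that $\tilde B$, like $\hat B$, has mean $B$ and entrywise variance at most $Ck^2V/m\le C$. Now

$$(M_3-\hat B\Theta\hat B')_{ab}=\sum_{a',b'}\Theta_{a'b'}\big(\tilde B_{aa'}\tilde B'_{bb'}-\hat B_{aa'}\hat B'_{bb'}\big).$$

The term $a'=b'=0$ vanishes, because $\tilde B_{a0}=\hat B_{a0}$ and $\tilde B'_{b0}=\hat B'_{b0}$. In every other term $|\Theta_{a'b'}|\le C/k$, and by Cauchy–Schwarz the bracket has mean absolute value at most $Ck\sqrt{V/m}$. The sum therefore has mean absolute value at most $C\sqrt{V/m}\le Ck^{-\alpha}$.

By Markov's inequality, $\|\hat M-\hat B\Theta\hat B'\|\le Ck^{-\alpha}$ with probability at least $0.98$. Multiply by the two inverses and use (7). We obtain $|\tilde W(u,v)-W(u,v)|\le Ck^{-\alpha}$, with total failure probability at most $0.14$. Since $k\ge\gamma\kappa/3$, the theorem follows for a suitable $C_*\ge1$. ∎

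### A.3 The upper bound in Theorem 1

The $q$ induced subgraphs are independent. Each has parameters $(N/t,\lambda/t)$, where $t\triangleq N/\lfloor N/q\rfloor\in[1,2q]$. Since

$$(\kappa/t)^{2\alpha}(1+\kappa/\lambda)^{\kappa/t}\le N/t,$$

we have $\kappa(N/t,\lambda/t)\ge\kappa/t\ge\kappa/(2q)$. Theorem 3 and Hoeffding's inequality give $\mathbb P(W(u,v)\notin\mathcal I_q)\le e^{-q/8}$. Also $\mathcal I_N\supseteq[0,1]$, because $\kappa\le N$.

Let $q^*$ be the least $q$ with $W(u,v)\in\mathcal I_q\cap\dots\cap\mathcal I_N$. Then $\mathbb P(q^*=q)\le e^{-(q-1)/8}$, and both $\hat W(u,v)$ and $W(u,v)$ lie in $\mathcal I_{q^*}$. Therefore

$$\mathbb E\big(\hat W(u,v)-W(u,v)\big)^2\le\sum_{q\ge1}4C_*^2(2q/\kappa)^{2\alpha}e^{-(q-1)/8}\le C\kappa^{-2\alpha}.$$

The error is also at most one. Integrating over $(u,v)$ completes the proof. ∎

### A.4 Sufficiency in Theorem 2

Let $\pi_a\triangleq\mathbb E\psi_a(X_1)>0$ and $Q_{ab}\triangleq\mathbb E\,\psi_a(X_1)\psi_b(X_2)W(U_1,U_2)$. Define intervals $J_a$ and a step function $\bar W_k$ from $(\pi,Q)$ as in Section 3.1. No clipping occurs, since $0\le Q_{ab}\le\pi_a\pi_b$.

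*Approximation.* For $i=1,2$, independently, draw $Z_i\sim\mathrm{Bin}(k,X_i)$ given $U_i$, and then draw $\bar U_i$ uniformly from $J_{Z_i}$. The pair $(\bar U_1,\bar U_2)$ is uniform on the square, and

$$\bar W_k(\bar U_1,\bar U_2)=\mathbb E\big(W(U_1,U_2)\mid\bar U_1,\bar U_2\big).$$

As $k\to\infty$, $Z_i/k\to X_i$ in probability. Since $F$ is continuous, the distribution function $F_k$ of $Z_i/k$ converges to $F$ uniformly. The variable $\bar U_i$ lies between the left limit and the value of $F_k$ at $Z_i/k$. So $\bar U_i\to F(X_i)=U_i$ in probability. By Jensen's inequality,

$$\|\bar W_k-W\|^2\le\mathbb E\big(W(U_1,U_2)-W(\bar U_1,\bar U_2)\big)^2.$$

The right side tends to zero if $W$ is replaced in it by a continuous function. Both pairs are uniform and continuous functions are dense in $L^2$, so it tends to zero for $W$ as well.

*Estimation.* Fix $k$, and write $C_k$ for constants depending only on $k$. In $\hat Q_{ab}$, split $A_{ij}/\rho$ into $W(U_i,U_j)$ and a centred remainder. As for $M_1$, the remainder contributes a second moment of at most $C_k(1+1/\lambda)^{2k}/(m^2\rho)$.

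Expand the rest of $\hat Q_{ab}$, and also $m^{-1}\sum_i\psi_a\langle i\rangle$, by Lemma 1. The parts of order zero are averages of $[0,1]$-valued variables, with means $Q_{ab}$ and $\pi_a$ and variances at most $2/m$. Since $|\psi_a^{(l)}|\le(2k)^l$ on $[0,1]$, the other parts have second moment at most $(1+\epsilon)^2-1$, where

$$\epsilon\triangleq\sum_{l=1}^k(2k)^{2l}\Big\{\frac1m\Big(\frac e{m\rho}\Big)^l+\Big(\frac em\Big)^l\Big\}\le\frac{C_k(1+1/\lambda)^k}N .$$

Projection on the simplex does not increase Euclidean error. So $\mathcal E\triangleq\sum_a|\hat\pi_a-\pi_a|+\sum_{a,b}|\hat Q_{ab}-Q_{ab}|$ satisfies $\mathbb E\mathcal E^2\le C_k(1+1/\lambda)^{2k+1}/N$.

Corresponding endpoints of the two partitions differ by at most $\mathcal E$. The points of $[0,1]$ that receive different labels thus have measure at most $k\mathcal E$. On $(J_a\cap\hat J_a)\times(J_b\cap\hat J_b)$, the integral of $|\hat W_k-\bar W_k|$ is at most $|\hat Q_{ab}-Q_{ab}|+|\hat\pi_a\hat\pi_b-\pi_a\pi_b|$. Both functions take values in $[0,1]$, so $\|\hat W_k-\bar W_k\|^2\le(2k+2)\mathcal E$. Uniformly over $\mathcal W$,

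$$\mathbb E\|\hat W_k-\bar W_k\|^2\le C_k\big((1+1/\lambda)^{2k+1}/N\big)^{1/2}.$$

Under (3), this bound tends to zero for each $k$. Let $k_N$ be the largest $k\le m$ for which it is at most $1/k$, or $1$ if there is none. Then $k_N\to\infty$, and both errors vanish. ∎

## APPENDIX B: LOWER BOUNDS

### B.1 Proof of Theorem 4

*Splitting the edges.* Let $h(u)\triangleq(1+2u)/4$. Given the latent variables, draw independently

$$O_{ij}\sim\mathrm{Ber}(\rho h(U_i))\quad(i\ne j),\qquad G_{ij}\sim\mathrm{Ber}\big(\rho(\tfrac12+\Delta(U_i,U_j))\big)\quad(i<j).$$

Let $A_{ij}$ be one of $O_{ij},O_{ji},G_{ij}$, chosen uniformly and independently for each pair. Then $A$ has law $\mathbb P_{W_\Delta}$. By data processing, it suffices to bound the divergence for $(O,G)$.

Write $O_i\in\{0,1\}^{N-1}$ for the $i$th row of $O$. The pairs $(U_i,O_i)$ are i.i.d., with a law that does not depend on $\Delta$. When $\Delta=0$, $G$ is independent of $O$.

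Let $U_i'$ be a second, conditionally independent draw from the law of $U_i$ given $O_i$. The pairs $Z_i\triangleq(U_i,U'_i)$ are i.i.d. Put

$$\Psi\big((u,u'),(v,v')\big)\triangleq\Delta(u,v)\Delta(u',v'),\qquad\theta\triangleq\frac{4\rho}{2-\rho}\le4\rho.$$

The likelihood ratio of $(O,G)$ is the likelihood ratio of $G$ given $U$, averaged over the law of $U$ given $O$. Squaring it and integrating out $G$ gives

$$1+\chi^2\le\mathbb E\prod_{i<j}\big(1+\theta\Psi(Z_i,Z_j)\big)\le\mathbb E\exp\Big(\theta\sum_{i<j}\Psi(Z_i,Z_j)\Big).\tag{8}$$

*The linear part.* Let $\bar\Psi(u,u')\triangleq\mathbb E\Psi((u,u'),Z_1)$. Then $\bar\Psi(u,u')=\int_0^1\Delta(u,t)f(t)\,dt$, where

$$f(t)\triangleq\sum_{o\in\{0,1\}^{N-1}}\mathbb E\big(\Delta(u',U_1')\mid O_1=o\big)\,(\rho h(t))^{|o|}(1-\rho h(t))^{N-1-|o|}.$$

For complex $t$, this polynomial satisfies $|f(t)|\le\varepsilon\big(|\rho h(t)|+|1-\rho h(t)|\big)^{N-1}$.

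Put $t=(1+\cos\vartheta)/2$ and $\tau\triangleq n/(2\lambda)$. On the line $\operatorname{Im}\vartheta=-\log(1+\tau)$ we have $|\cos\vartheta-\cos\operatorname{Re}\vartheta|\le\tau$. So $h(t)$ is within $\tau/4$ of a point of $[1/4,3/4]$. The triangle inequality, and the inequality $|a+w|\le a+\operatorname{Re}w+|w|^2/(2a)$ for $a>0$, give

$$|\rho h(t)|+|1-\rho h(t)|\le1+\rho\min(\tau/2,\ \tau^2/4).$$

Hence, on this line, $|f|\le\varepsilon\exp\big(\tfrac n4\min(1,\tau)\big)\le\varepsilon(1+\tau)^{n/2}$.

Write $f=\sum_{l\in\mathbb Z}f_le^{il\vartheta}$, where $f_l=f_{-l}$. Parseval's identity on the line gives $\sum_l|f_l|^2(1+\tau)^{2l}\le\varepsilon^2(1+\tau)^n$, and so

$$\sum_{|l|\ge n}|f_l|^2\le2\varepsilon^2(1+\tau)^{-n}.$$

The terms with $|l|<n$ form a polynomial in $t$ of degree less than $n$, which is orthogonal to $\Delta(u,\cdot)$. For the rest, use $|dt|\le d\vartheta/2$ on $[0,\pi]$ and Cauchy–Schwarz:

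$$|\bar\Psi|\le\frac\pi{\sqrt2}\,\varepsilon^2(1+\tau)^{-n/2}\le3\varepsilon^2(1+n/\lambda)^{-n/4}.$$

Let $\Psi_0(x,y)\triangleq\Psi(x,y)-\bar\Psi(x)-\bar\Psi(y)+\mathbb E\bar\Psi(Z_1)$. This kernel is symmetric, is centred in each argument, and is bounded by $4\varepsilon^2$. Moreover,

$$\theta\sum_{i<j}\Psi(Z_i,Z_j)\le\theta\sum_{i<j}\Psi_0(Z_i,Z_j)+18N\lambda\varepsilon^2(1+n/\lambda)^{-n/4}.\tag{9}$$

*The degenerate part.* We use a standard decoupling argument. The sum $\sum_{i<j}\Psi_0(Z_i,Z_j)$ is the average of $2\sum_{i\in E}Y_E(Z_i)$ over all sets $E$ of nodes, where $Y_E(x)\triangleq\sum_{j\notin E}\Psi_0(x,Z_j)$. By Jensen's inequality it suffices to treat a fixed $E$.

We have $|2\theta Y_E|\le32\lambda\varepsilon^2\le1/2$. Condition on $(Z_j)_{j\notin E}$, use $e^y\le1+y+y^2$ for $|y|\le1$, and apply Jensen's inequality again. With $\nu$ the law of $Z_1$,

$$\mathbb E\exp\Big(2\theta\sum_{i\in E}Y_E(Z_i)\Big)\le\mathbb E\exp\Big(4N\theta^2\!\int Y_E^2\,d\nu\Big)\le\sup_x\mathbb E\exp\big(4N\theta^2Y_E(x)^2\big).$$

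By Hoeffding's lemma, $Y_E(x)$ is sub-Gaussian with variance proxy $\sigma^2=16N\varepsilon^4$. Such a variable satisfies $\mathbb Ee^{aY^2}\le(1-2a\sigma^2)^{-1/2}$ for $0\le 2a\sigma^2<1$. The last display is thus at most $(1-2048\lambda^2\varepsilon^4)^{-1/2}$. Together with (8) and (9), this proves the theorem. ∎

### B.2 Necessity in Theorem 2

If (3) fails, then $\lambda=O(N^{-\delta})$ along a subsequence, for some $\delta>0$. Fix an integer $n>4/\delta$. Let $\ell_n$ be the Legendre polynomial of degree $n$ on $[0,1]$, normalized so that $\max|\ell_n|=1$, and take $\Delta(u,v)=\ell_n(u)\ell_n(v)/2$.

The graphons $W_0$ and $W_\Delta$ are distinct polynomials with the same degree function $5/12+u/6$. Along the subsequence, $\lambda\to0$ and

$$N\lambda(1+n/\lambda)^{-n/4}\le N\lambda^{1+n/4}\to0.$$

By Theorem 4, the $\chi^2$ divergence tends to zero, and hence so does the total variation distance. ∎

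### B.3 The lower bound in Theorem 1

We use the two-point bound and Fano's inequality (Tsybakov, 2009, Chapter 2).

*Case $\kappa^2\le\lambda$.* Here (1) gives $N\le e\kappa^{2\alpha}$, so a lower bound $c/N$ suffices. Let $t\triangleq1/(4\sqrt N)$ and $\phi(u)\triangleq u+tu(1-u)$. Both $W_0$ and $W_0(\phi(u),\phi(v))$ belong to $\mathcal W(\alpha,L)$, and their distance is at least $t/18$.

The second model is the first with latent variables $\phi(U_i)$, whose density is within $2t$ of one. So $\chi^2\le(1+4t^2)^N-1<1$, and the total variation distance is at most $1/2$. The two-point bound gives risk at least $c/N$.

*Case $\kappa^2>\lambda$.* Let $n\triangleq\max(\lceil4\kappa\rceil,n_0)$ and $\varepsilon\triangleq c_1n^{-\alpha}$, where $n_0$ is a large constant and $c_1\le1/2$ a small one. Then $\lambda\le n^2/16$ and $\lambda\varepsilon^2\le1/64$. Fix a nonzero smooth function $b$ supported in $(0,1)$ with $|b|\le1$, and put $b_j(u)\triangleq b(2nu-j)$ for $0\le j<2n$.

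The vectors $x\in\mathbb R^{2n}$ for which $\sum_jx_jb_j$ is orthogonal to the polynomials of degree less than $n$ form a subspace of dimension at least $n$. The symmetric matrices with all rows in this subspace form a space $\mathcal T$ of dimension $D\ge n^2/2$. For $\tau\in\mathcal T$ with entries in $[-1,1]$, put

$$\Delta_\tau(u,v)\triangleq\varepsilon\sum_{j,l}\tau_{jl}\,b_j(u)\,b_l(v).$$

The bumps have disjoint supports, and $\Delta_\tau$ does not change the degree function. So $W_{\Delta_\tau}\in\mathcal W(\alpha,L)$ when $c_1$ is small, and Theorem 4 applies. By (1), $(1+n/\lambda)^{n/4}\ge N\kappa^{-2\alpha}$. Therefore

$$\mathrm{KL}(\mathbb P_{W_{\Delta_\tau}}\|\,\mathbb P_{W_0})\le\log(1+\chi^2)\le1+18c_1^2\lambda(\kappa/n)^{2\alpha}\le1+2c_1^2n^2.$$

Vaaler (1979) proved that the section of a cube $[-1,1]^M$ by any $D$-dimensional linear subspace has $D$-volume at least $2^D$. A $D$-dimensional Euclidean ball of radius $R\triangleq\sqrt{D/(2\pi e)}$ has volume at most one. A maximal $R$-separated subset of $\mathcal T\cap[-1,1]^{4n^2}$, in the Frobenius norm, thus has at least $2^D$ points. Any two of them satisfy

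$$\|W_{\Delta_\tau}-W_{\Delta_{\tau'}}\|^2=\frac{\varepsilon^2\|b\|_2^4}{36n^2}\,|\tau-\tau'|^2\ge c\,\varepsilon^2 .$$

By Fano's inequality, every rule for identifying $\tau$ errs with average probability at least

$$1-\frac{1+2c_1^2n^2+\log2}{D\log2}.$$

This is at least $1/2$ for small $c_1$ and large $n_0$. The minimax risk is therefore at least $c\,\varepsilon^2\ge c\min(1,\kappa^{-2\alpha})$. ∎

### B.4 The explicit rates (2)

The left side of (1) is increasing in $\kappa$. Suppose that $x>0$ and a constant $C\ge1$ satisfy

$$x^{2\alpha}(1+x/\lambda)^{x/C}\le CN,\qquad x^{2\alpha}(1+x/\lambda)^{Cx}\ge N/C.$$

Then $x/C\le\kappa\le Cx$. We give such an $x$ in each regime.

If $\lambda\ge N^{1/\alpha}$, take $x=N^{1/(2\alpha)}$. Then $1\le(1+x/\lambda)^x\le e$.

If $\log N\le\lambda\le N^{1/\alpha}$, put $\ell=\log(eN/\lambda^\alpha)\in[1,2\lambda]$ and take $x=\sqrt{\lambda\ell}$. Then $x\log(1+x/\lambda)\asymp\ell$ and $x^{2\alpha}=eN\ell^\alpha e^{-\ell}$.

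If $1/N\le\lambda\le\log N$, put $\ell=\log(e\lambda^{-1}\log N)\ge1$ and take $x=(\log N)/\ell\in[1/2,\log N]$. Then $x/\lambda=e^{\ell-1}/\ell$, so $x\log(1+x/\lambda)\asymp\log N$.

In each case both inequalities hold for a large constant $C$. This gives (2) and completes the proof of Theorem 1. ∎
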